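# A Short Proof of Bounded Queue Length Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue is served, one slot at a time, by one of $N$ servers with unknown rates. Stahlbuhk, Shrader and Modiano showed that a single learning policy can achieve $O(1)$ queue length regret on every instance whose best service rate exceeds the arrival rate. We give a short proof of this theorem. Our policy tries a random server when the queue is empty or when it has made at most $\sqrt t$ such trials before time $t$. Otherwise it uses the server with the most successful trials. The analysis consists of one deterministic counting argument and two applications of Hoeffding's inequality.

## I. Introduction

Suppose a transmitter holds a queue of packets and can use one of $N$ wireless channels in each time slot. It does not know how reliable the channels are, but it learns the outcome of every transmission. When the queue is empty, it can test a channel without delaying any packet. Viewing the channels as servers, we measure the cost of learning by the *queue length regret*. This is the expected total backlog over $T$ slots, minus that of a controller that always uses the best server.

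Stahlbuhk, Shrader and Modiano [1] showed that bandit algorithms that ignore the queue can incur $\Omega(\log T)$ regret. Their main result [1, Theorem 4] is that a policy that watches the queue can achieve $O(1)$ regret whenever the best server is faster than the arrivals. The difficulty is a circular dependence. Free samples require an empty queue, while emptying the queue may require having already found a good server.

We know of two earlier proofs of bounded regret, and both resolve this difficulty one busy period at a time. The policy of [1] times out during long busy periods and then starts a second learning algorithm to drain the queue. The analysis bounds the probability that a busy period goes wrong and the second moment of the recovery time. It is developed through three policies and ten lemmas, five of which serve the general case directly. Lee and Kim [2] keep this decomposition and use Exp3-IX for recovery. They also allow bounded non-Bernoulli inputs, under a different order of arrival and service, and obtain adversarial guarantees that we do not pursue.

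Our proof needs no time-out, recovery algorithm, or estimate of the length of a busy period. The policy has an exploration quota of $\sqrt t$, and free samples count toward it. The quota ensures that the best server is learned, whatever the queue does. Conservation of packets then forces the number of samples well past the quota. Consequently, the most recent sample must have been taken at an empty queue, which erased the effect of all earlier mistakes.

Several ingredients come from earlier work. Sampling uniformly at an empty queue, and comparing the two backlogs from the last empty slot, are taken from [1]. Krishnasamy et al. [3] combined forced exploration with queue regeneration, and used a coupling across servers like the one in Section II-B. Forced exploration goes back to Robbins [4], and a $\sqrt t$ threshold on sample counts appears in the D-Tracking rule of Garivier and Kaufmann [5]. Degenne, Garcelon and Perchet [6] showed that an external supply of free observations at a positive rate makes ordinary bandit regret bounded. Our contribution is the use of one quota for both free and forced samples, together with the counting argument of Lemma 1.

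Section II describes the model. Section III gives the policy and proves the theorem, and Section IV concludes. The two lemmas are proved in the appendices.

## II. Problem Setup

### A. Problem Description

We use the model of [1]. Time is divided into slots $t=0,1,2,\dots$. The arrivals $A(t)$ form a Bernoulli process of rate $\lambda$. Each of $N\ge2$ servers $i\in[N]$ offers service according to a Bernoulli process $D^i(t)$ of rate $\mu_i$. These processes are independent, and the controller knows none of the rates.

In slot $t$, a policy $\pi$ selects a server $u(t)$, possibly at random, using only the past. It then observes $D(t)\triangleq D^{u(t)}(t)$, even if the queue is empty. The backlog, which the policy also sees, satisfies $Q(0)=0$ and

$$
Q(t+1)=\big(Q(t)-D(t)\big)^+ + A(t). \tag{1}
$$

As in [1], the server $i^*$ with the largest rate is unique. Write $D^*(t)\triangleq D^{i^*}(t)$. Let $Q^\pi(t)$ be the backlog under $\pi$, and let $Q^*(t)$ be the backlog when $i^*$ is always selected. The queue length regret is

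$$
R^\pi_{(\lambda,\vec\mu)}(T)\triangleq\sum_{t=0}^{T-1}\Big(E[Q^\pi(t)]-E[Q^*(t)]\Big).
$$

### B. Analyzing Queue Length Regret

Regret depends only on the separate distributions of the two queues, so we may couple them. Give both queues the same arrivals, and set

$$
D^i(t)=\mathbf 1\{W(t)\le\mu_i\},\qquad i\in[N],
$$

where the $W(t)$ are i.i.d. uniform on $[0,1]$ and independent of the arrivals and the policy's randomization. Given the past and $u(t)$, the pair $(A(t),D(t))$ has the same distribution as in the original model. Hence the distribution of each queue is unchanged.

Now $D(t)\le D^*(t)$ in every slot, so induction on (1) gives $0\le Q^*(t)\le Q^\pi(t)\le t$. Therefore, for every $T$,

$$
0\le R^\pi_{(\lambda,\vec\mu)}(T)\le\sum_{t=0}^{\infty}t\,P\big(Q^\pi(t)>Q^*(t)\big). \tag{2}
$$

It suffices to find a policy for which this series converges.

## III. Regret of a Quota-Based Policy

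The only outside result we use is Hoeffding's inequality [7]. If $X_1,\dots,X_k$ are i.i.d. with values in $[-1,1]$ and mean $\overline X$, then for every $x>0$,

$$
P\Big(\sum_{j=1}^k X_j\le k(\overline X-x)\Big)\le e^{-kx^2/2}. \tag{3}
$$

The following assumption and theorem are Assumption 3 and Theorem 4 of [1].

**Assumption 1.** $\mu_{i^*}>\lambda$.

**Theorem 1.** *There is a policy $\pi$ such that $R^\pi_{(\lambda,\vec\mu)}(T)=O(1)$ for every $(\lambda,\vec\mu)$ satisfying Assumption 1.*

We prove the theorem for the policy in Fig. 1, and write $Q$ for $Q^\pi$ from here on. The policy designates certain slots as *probes*, and a probe in slot $t$ *succeeds* if $D(t)=1$. Let $n(t)$ be the number of probes in slots $0,\dots,t-1$. Let the *leader* $\ell(k)$ be the server with the most successes among the first $k$ probes, with ties going to the lowest index.

> In each slot $t=0,1,2,\dots$:
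>
> - **If** $Q(t)=0$ or $n(t)\le\sqrt t$, probe: choose $u(t)$ uniformly at random from $[N]$.
> - **Otherwise**, schedule the leader: $u(t)=\ell(n(t))$.

*Fig. 1. The policy for Theorem 1. It uses no knowledge of $\lambda$, $\vec\mu$, or $T$.*

The condition $n(t)\le\sqrt t$ forces infinitely many probes on every sample path, so $\ell(k)$ is defined for all $k$.

The proof uses two lemmas. The first is deterministic and concerns the spare capacity of the best server,

$$
S(t)\triangleq\sum_{s=0}^{t-1}\big(D^*(s)-A(s)\big).
$$

The policy cannot serve more packets than arrive. So at least $S(t)$ slots must be spent on something other than applying $i^*$ to a nonempty queue. If the leader settles on $i^*$ early, nearly all of these slots are probes. The quota is then exceeded, and the last probe must have been caused by an empty queue. Appendix A gives the proof.

**Lemma 1.** *Fix a slot $t$ and a real number $m\ge0$. Then $Q(t)\le Q^*(t)$ on every sample path for which*

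$$
\ell(k)=i^*\ \text{ for all }k>m\qquad\text{and}\qquad S(t)>m^2+\sqrt t+1. \tag{4}
$$

The second lemma says that the leader is rarely wrong. The queue affects when probes occur but not what they return, so this is a statement about i.i.d. samples. Appendix B gives the proof.

**Lemma 2.** *Let $\Delta\triangleq\min_{i\ne i^*}(\mu_{i^*}-\mu_i)$ and $c\triangleq\Delta^2/(2N^2)$. For every $k\ge1$,*

$$
P\big(\ell(k)\ne i^*\big)\le Ne^{-ck}.
$$

*Proof of Theorem 1.* Let $\varepsilon\triangleq\mu_{i^*}-\lambda>0$. Fix $t\ge64/\varepsilon^2$ and take $m=\sqrt{\varepsilon t}/2$. Since $\sqrt t+1\le2\sqrt t\le\varepsilon t/4$, we have $m^2+\sqrt t+1\le\varepsilon t/2$. By Lemma 1 and the union bound,

$$
P\big(Q(t)>Q^*(t)\big)\le P\big(S(t)\le\varepsilon t/2\big)+\sum_{k>m}P\big(\ell(k)\ne i^*\big).
$$

The terms of $S(t)$ are i.i.d. in $[-1,1]$ with mean $\varepsilon$. Thus (3) and Lemma 2 give

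$$
P\big(Q(t)>Q^*(t)\big)\le e^{-\varepsilon^2t/8}+\frac{N}{1-e^{-c}}\,e^{-c\sqrt{\varepsilon t}/2}. \tag{5}
$$

The right-hand side, multiplied by $t$, is summable over $t$. Hence the series in (2) converges. ∎

As in [1], the bound on the regret depends on the instance, while the policy does not. Theorems 2 and 3 of [1] are special cases, since their assumptions imply Assumption 1. The proof also gives a rate: the expected excess backlog in slot $t\ge64/\varepsilon^2$ is at most $t$ times the right-hand side of (5). By the Borel–Cantelli lemma, the coupled queues are almost surely equal from some slot onward.

## IV. Conclusion

Bounded queue length regret follows from a single exploration rule in which free samples count toward a sublinear quota. The quota guarantees learning, and the spare capacity of the best server guarantees that the quota is eventually met at no cost. We chose the policy and the estimates for simplicity, and have not optimized the dependence of the regret on $N$, $\Delta$, or $\varepsilon$.

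## Appendix A: Proof of Lemma 1

Call a slot *regular* if it is not a probe and the policy schedules $i^*$ in it. A slot $s$ that is neither a probe nor regular has $n(s)>\sqrt s$ and $\ell(n(s))\ne i^*$. By (4), $\sqrt s<n(s)\le m$. As slot $0$ is a probe, this gives $1\le s<m^2$. Hence at most $n(t)+m^2$ of the slots before $t$ are not regular.

In a regular slot $s$ the queue is nonempty, so

$$
Q(s+1)-Q(s)=A(s)-D^*(s).
$$

In any other slot,

$$
Q(s+1)-Q(s)\le A(s)\le A(s)-D^*(s)+1.
$$

Summing over $s<t$ yields

$$
0\le Q(t)\le-S(t)+n(t)+m^2.
$$

By (4), it follows that $n(t)>\sqrt t+1$. Since $m^2<S(t)\le t$, we also have $n(t)>m$, and so $\ell(n(t))=i^*$.

Let $\tau$ be the last probe slot before $t$. Then $n(\tau)=n(t)-1>\sqrt\tau$, so the quota did not cause this probe, and $Q(\tau)=0$. Therefore

$$
Q(\tau+1)=A(\tau)\le Q^*(\tau+1).
$$

In every slot strictly between $\tau$ and $t$, the policy schedules $\ell(n(t))=i^*$. In these slots both queues undergo the same update (1), which is nondecreasing in the backlog. Thus $Q(t)\le Q^*(t)$. ∎

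## Appendix B: Proof of Lemma 2

Fix $i\ne i^*$. Let $X_j=1$ if the $j$th probe is a success of server $i^*$, let $X_j=-1$ if it is a success of server $i$, and let $X_j=0$ otherwise.

Whether slot $s$ is the $j$th probe is determined by the history before $s$, as are the outcomes of all earlier probes. The uniform choice of server in slot $s$ and the variable $W(s)$ are independent of that history. So, given the time of the $j$th probe and $X_1,\dots,X_{j-1}$, we have $X_j=1$ with probability $\mu_{i^*}/N$ and $X_j=-1$ with probability $\mu_i/N$. The $X_j$ are therefore i.i.d., with mean $\overline X\ge\Delta/N$.

If $\ell(k)=i$, then $X_1+\dots+X_k\le0$. By (3) with $x=\overline X$, this has probability at most $e^{-ck}$. A union bound over $i\ne i^*$ completes the proof. ∎
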